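# Clean Generalization and Robust Overfitting against an Unrestricted Adversary: Two Sharp Thresholds from Training Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks often fit their training set robustly and classify fresh clean inputs well, yet fail on fresh perturbed inputs. Li and Li (2025a) named this *clean generalization and robust overfitting (CGRO)* and derived it for a two-layer convolutional network on patch data. Their training adversary moves along the signal direction only, and its radius nearly erases the signal. We analyze the same data, network and loss when the adversary maximizes over the *entire* $\ell_2$ ball, at radii far below the signal norm. *First*, we prove that gradient descent reaches zero robust training error in polynomial time and keeps it for superpolynomial time. *Next*, we locate two sample-size thresholds,
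$$N_{\rm clean}=\mathrm{SNR}^{-2}(\sigma_p/\delta)^{q-1},\qquad N_{\rm rob}=\mathrm{SNR}^{-q}(\delta/\sigma_p)^{q-1},$$
where $\delta$ is the radius, $\sigma_p$ the noise level and $q$ the degree of the activation. The clean test error drops from $1/2$ to $0$ at the first, and the robust test error drops from $1$ to $0$ at the second. CGRO occurs between them. Both thresholds are sharp up to polylogarithmic factors when the width, the number of patches and the inverse adversarial loss weight are polylogarithmic.

## 1 Introduction

Adversarial training (Madry et al., 2018) is the standard defense against adversarial examples. It can drive the robust training error close to zero while the robust test error stays large (Rice et al., 2020). Clean test accuracy suffers much less.

Li and Li (2025a, Theorem 5.9) explained this pattern through training dynamics. Their inputs have one signal patch of norm $\alpha$ and several Gaussian noise patches. Their theorem gives clean test error $o(1)$, robust training error $o(1)$ and robust test error at least $1/2-o(1)$. Lee and Chung (2026) obtained a related dichotomy, in which overfitting is caused by training examples whose signal the network cannot represent. Two issues remain.

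*First*, both analyses confine the training perturbation to a single direction in the signal patch. The noise patches are never attacked, so memorizing them is an unopposed way to reduce the loss. The restriction matters: at the radius used by Li and Li, no network of their architecture is robust on the training set against the full ball (Proposition 4.1).

*Second*, the theorem of Li and Li takes $\delta=\alpha(1-\tilde O(d^{-1/2}))$, where $d$ is the patch dimension, so the attack removes almost all of the signal. It does not cover small perturbations, and it does not say how many examples would cure the overfitting. This leads to our question:

> *When the adversary may use its whole ball and the radius is small, for which sample sizes does adversarial training produce CGRO?*

Our contributions are as follows.

- In Section 4, we show that the architecture contains a perfectly robust classifier at every radius we study. The failures we prove are therefore due to training.
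- In Section 5.2, we determine the training error and both test errors of adversarial training on the full ball (Theorem 5.3). We obtain CGRO with robust test error $1-o(1)$ at polynomially small $\delta/\alpha$, together with a converse at each end of the CGRO window.
- In Section 5.3, we identify the mechanism. The adversary attacks the *smallest* filter response of each example, and gradient descent raises that response. Training stalls when the robust margins are barely positive. The smallest responses of a fresh example have never been raised.

| | Li and Li (2025a) | This paper |
|---|---|---|
| Training adversary | one direction in one patch | full $\ell_2$ ball |
| $\delta/\alpha$ | $1-o(1)$ | $o(1)$, possibly $d^{-\Omega(1)}$ |
| Robust training error | $o(1)$, restricted attacks | $0$, full ball |
| Robust test error under CGRO | $\ge 1/2-o(1)$ | $1-o(1)$ |
| Sample-size thresholds | none | two, each with a converse |

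## 2 Additional Related Work

**Theory of Robust Overfitting.** Schmidt et al. (2018) separate clean from robust sample complexity by an information-theoretic argument. Our separation is algorithmic. Hassani and Javanmard (2022) and Hao and Zhang (2024) study the failure of robust generalization in random-feature, linear and kernel regression. The closest works are Li and Li (2025a) and Lee and Chung (2026), discussed above. We need neither unlearnable examples nor label noise.

**Guarantees for Adversarial Training.** Gao et al. (2019) study convergence of the robust training loss. Conditions for *small* robust test error under norm-ball attacks are known for linear classifiers (Chen et al., 2023), two-layer networks (Wang et al., 2024) and simplified vision transformers (Zhang et al., 2026). Allen-Zhu and Li (2022) and Li and Li (2025b) show how adversarial training improves the learned features. Wang et al. (2022) show that networks near a random initialization are vulnerable. The initialization is also a source of vulnerability in our setting.

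**Feature Learning Theory.** For standard training from a small initialization, Cao et al. (2022) find a single transition, at $N\approx\mathrm{SNR}^{-q}$. We adapt their signal–noise decomposition. We also use the tensor-power growth argument of Allen-Zhu and Li (2023), and the Moreau envelope argument of Davis and Drusvyatskiy (2019). Everything we need from these techniques is proved below.

## 3 Preliminaries

### 3.1 Notations

The odd integer $q\ge3$ is fixed, and asymptotics are as $d\to\infty$. "With high probability" means with probability $1-o(1)$. Positive constants $C,c$ depend only on $q$ and may change from line to line. For a matrix $x$, the index $k$ runs over its entries, and $\min x$, $\|x\|_\infty$ and $x^{q-1}$ are taken entrywise. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms.

Assumption 5.2 defines a quantity $L\to\infty$ and a slack factor $\Lambda=L^{C_0}$. We write
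$$A\lesssim B\ \text{ if }A\le L^CB,\qquad A\ll B\ \text{ if }A\lesssim\Lambda^{-c}B,$$
where $C,c$ do not depend on $C_0$. Only finitely many such relations occur. Hence $C_0$ can be chosen last, so that each $A\ll B$ gives $A\le L^{-C}B$ for whatever $C$ the argument needs.

### 3.2 Problem Setup

The setting is that of Li and Li (2025a).

**Definition 3.1 (Patch Data).** Fix a unit vector $w^*\in\mathbb R^d$. Under $\mathcal D$, the label $y$ is uniform on $\{\pm1\}$ and the input $X$ has patches $X[1],\dots,X[P]\in\mathbb R^d$. One patch equals $\alpha yw^*$. The others are independent draws from $\mathcal N(0,\sigma_p^2(I-w^*w^{*\top}))$. We put $\mathrm{SNR}=\alpha/(\sigma_p\sqrt d)$. The training set $\mathcal S$ consists of $N$ independent examples.

**Definition 3.2 (Network).** For $W\in\mathbb R^{m\times d}$ with rows $w_r$, let
$$f_W(X)=\frac12\sum_{r=1}^m\sum_{j=1}^P\langle w_r,X[j]\rangle^q .$$
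This is the $\mathrm{ReLU}^q$ network of Li and Li, with their tied filters and fixed second layer.

**Definition 3.3 (Errors and CGRO).** The clean test error $\mathcal L_{\mathcal D}(f)$ is the probability that $yf(X)\le0$. The robust test error $\mathcal L^\delta_{\mathcal D}(f)$ is the probability that $yf(X+\Delta)\le0$ for some $\Delta\in\mathbb R^{Pd}$ with $\|\Delta\|_2\le\delta$. The robust training error $\mathcal L^\delta_{\mathcal S}(f)$ is the frequency of that event in $\mathcal S$. A classifier is *CGRO* if $\mathcal L_{\mathcal D}=o(1)$, $\mathcal L^\delta_{\mathcal S}=o(1)$ and $\mathcal L^\delta_{\mathcal D}=\Omega(1)$.

## 4 Analyzing the Radius from the View of Representation

Before studying training, we check which radii the architecture can handle.

**Proposition 4.1.**

1. *If $\delta<\alpha/2$, some $f_W$ has robust test error $0$.*
2. *Suppose $P\ge2$, $\sigma_p\sqrt{Pd}=o(\alpha)$, $N\le\operatorname{poly}(d)$ and $\delta\ge0.8\alpha$. Then, with high probability, every $f_W$ has robust training error $1$.*

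*Proof.* For part 1, take $w_1=w^*$ and all other filters zero. Then $2yf_W(X+\Delta)\ge(\alpha-\delta)^q-\delta^q>0$.

For part 2, replace the signal patch by $\alpha yw^*/2$, one noise patch by $-\alpha yw^*/2$, and all other patches by $0$. Every $f_W$ vanishes at this point. With high probability, the squared distance moved is $(1/2+o(1))\alpha^2<\delta^2$ for all training examples. ∎

**Remark 4.2.** The hyperparameters of Li and Li satisfy part 2. Their training guarantee thus concerns their restricted perturbation set, and a CGRO theorem for the full ball must use a smaller radius.

## 5 Analyzing Dynamics of Adversarial Training on the Full Ball

### 5.1 Training Setting

**Definition 5.1 (Adversarial Training).** Let $\ell(z)=\log(1+e^{-z})$ and $\lambda\in(0,1]$. The objective is
$$\widehat{\mathcal L}(W)=\frac1N\sum_{i=1}^N\Big[(1-\lambda)\,\ell(y_if_W(X_i))+\lambda\max_{\|\Delta\|_2\le\delta}\ell(y_if_W(X_i+\Delta))\Big].$$
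The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$. Each iteration picks an arbitrary exact maximizer for every example. It then takes a gradient step of size $\eta$ with these perturbations held fixed.

**Assumption 5.2 (Hyperparameters).** Let $n=mP$, $L=n\log d/\lambda$ and $\Lambda=L^{C_0}$, where $C_0=C_0(q)$ is large enough.

- **(A1)** $P\ge2$, $m\ge\log^2d$ and $\Lambda N^3\le d$.
- **(A2)** $\Lambda\max\{\sigma_p,\alpha/\sqrt d\}\le\delta\le\Lambda^{-1}\min\{\alpha,\sigma_p\sqrt{d/N}\}$.
- **(A3)** $\Gamma:=\sigma_p\delta^{q-1}(\sigma_0\sqrt d)^q\ge\Lambda$.
- **(A4)** $\alpha,\sigma_p,\sigma_0\in[d^{-\kappa},d^\kappa]$ for a fixed $\kappa$, and $\eta\le d^{-\kappa'}$ for a large enough $\kappa'=\kappa'(q,\kappa)$.

**Discussion of the Assumption.** The lower bound in (A2) says that the attack defeats the network at initialization. The upper bound says that both the signal and the training noise can be fitted robustly. Condition (A3) bounds the initialization scale from below. It admits the scale $\sigma_0=\operatorname{polylog}(d)/\sqrt d$ of Li and Li, as Corollary 5.4 shows.

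### 5.2 Main Results

Recall that $N_{\rm clean}=\mathrm{SNR}^{-2}(\sigma_p/\delta)^{q-1}$ and $N_{\rm rob}=\mathrm{SNR}^{-q}(\delta/\sigma_p)^{q-1}$. Call an iteration $T$ *admissible* if $d^{\kappa'}\le\eta T\le e^{\sqrt\Gamma}$.

**Theorem 5.3.** *Under Assumption 5.2, with high probability the following hold for $f=f_{W^{(T)}}$ at all admissible $T$ simultaneously.*

1. *(Robust fitting) $\mathcal L^\delta_{\mathcal S}(f)=0$.*
2. *(Clean threshold)*
   - *(a) If $N\ge\Lambda N_{\rm clean}$, then $\mathcal L_{\mathcal D}(f)=o(1)$.*
   - *(b) If $N\le N_{\rm clean}/\Lambda$, then $\mathcal L_{\mathcal D}(f)=1/2\pm o(1)$.*
3. *(Robust threshold)*
   - *(a) If $N\le N_{\rm rob}/\Lambda$, then $\mathcal L^\delta_{\mathcal D}(f)=1-o(1)$.*
   - *(b) If $N\ge\Lambda\max\{N_{\rm rob},1\}$, then $\mathcal L^\delta_{\mathcal D}(f)=o(1)$.*
4. *(Failure below the training radius) If $s:=N\cdot\mathrm{SNR}^2\le\Lambda^{-1/8}$, then the robust test error is already $1-o(1)$ at radius $L^C(\delta s^{1/q}+\sigma_p)\ll\delta$.*

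In particular, $f$ is a CGRO classifier whenever $\Lambda N_{\rm clean}\le N\le N_{\rm rob}/\Lambda$. Substituting the polynomial scalings of Li and Li gives the following.

**Corollary 5.4.** *Let $\alpha=d^{c_\alpha}$, $\sigma_p=d^{-c_p}$ and $\delta=d^{c_\delta}$, with positive exponents satisfying*
$$\max\Big\{c_\alpha-\tfrac12,\tfrac{c_p}{q-1}\Big\}<c_\delta<\min\Big\{c_\alpha,\tfrac12-c_p\Big\},\qquad q\big(c_\alpha+c_p-\tfrac12\big)<(q-1)(c_\delta+c_p),$$
*and $c_\alpha+c_p>1/2$. Let $\sigma_0=\operatorname{polylog}(d)/\sqrt d$, $2\le P\le\operatorname{polylog}(d)$, $m=\Theta(N)$, $N=\Theta(d^{c_N})$ and $\lambda\ge d^{-c_N}$, where $c_N>0$ is small enough. Take $\eta$ as in (A4). Then, with high probability, every admissible iterate has robust training error $0$, clean test error $o(1)$ and robust test error $1-o(1)$.*

For example, $(c_\alpha,c_p,c_\delta)=(0.5,0.1,0.3)$ works for every $q$ and has $\delta/\alpha=d^{-0.2}$.

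**Remark 5.5.** Both thresholds can be crossed within Assumption 5.2. Take $q=3$, $\sigma_0=d^{-1/2}$, polylogarithmic $L$ and $N\le d^{0.3}$. The exponents $(0.5,0.1,0.15)$ give $N_{\rm rob}=d^{0.2}$, and $(0.1,0.1,0.08)$ give $N_{\rm clean}=d^{0.24}$.

### 5.3 Analysis of Learning Process

We rescale so that the attack radius is one and the initial filters have norm about one. Put $R=\sigma_0\sqrt d$, $V=W/R$, $G=VV^\top$, and
$$\varepsilon=\frac{\sigma_p}\delta,\qquad \varepsilon_0=\frac\alpha{\delta\sqrt d},\qquad S=\frac{\alpha^2}{\delta^2},\qquad Z=\frac{\sigma_p^2d}{N\delta^2},\qquad\mu=\min\{S,Z\}.$$
Here $\varepsilon_0$ and $\varepsilon$ are the initial sizes of the signal and noise responses, and $S$ and $Z$ are their learning speeds. We have $s=S/Z$ and
$$\varepsilon_0^2=\frac Sd,\qquad\varepsilon^2=\frac{NZ}d,\qquad\frac N{N_{\rm clean}}=\frac s{\varepsilon^{q-1}},\qquad\frac N{N_{\rm rob}}=s\varepsilon\varepsilon_0^{q-2}.\tag{1}$$
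In particular $\varepsilon_0=\varepsilon\sqrt{s/N}$. By (A2), $\mu\ge\Lambda^2$ and $\varepsilon,\varepsilon_0\in[\Lambda d^{-1/2},\Lambda^{-1}]$.

Let $\Xi_i\in\mathbb R^{d\times P}$ have columns $y_iX_i[j]/\delta$. We list the signal column $\xi_0=\alpha w^*/\delta$ first and call the noise columns $\xi_{ij}$. The *response matrix* of example $i$ is
$$x_i=V\Xi_i=(a,b_i)\in\mathbb R^{m\times P}.$$
The signal column $a$ is shared by all examples, and $b_i$ collects the noise columns. Define
$$F(x)=\sum_kx_k^q,\qquad\Phi_G(x)=\min_{\|D\|_F\le1}F(x+VD)=\min_{\|E\|_F\le1}F(x+G^{1/2}E).$$
With $\beta=(\delta R)^q/2=\Gamma/(2\varepsilon)$, the clean margin of example $i$ is $\beta F(x_i)$ and its robust margin is $\beta\Phi_G(x_i)$.

Let $D_i$ be the chosen attack and $p_i=x_i+VD_i$ the attacked response. Put $\psi(z)=1/(1+e^z)$, $\psi_i=\psi(\beta\Phi_G(x_i))$ and $\psi_i^0=\psi(\beta F(x_i))\le\psi_i$. With $h=q\eta\beta/R^2$, the update is
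$$V_{t+1}-V_t=\frac1N\sum_i\big[M_i\Xi_i^\top+\lambda h\psi_i\,p_i^{q-1}D_i^\top\big],\qquad M_i=\lambda h\psi_ip_i^{q-1}+(1-\lambda)h\psi_i^0x_i^{q-1}.\tag{2}$$
All entries of $M_i$ are nonnegative because $q$ is odd. We track the nondecreasing *gains*
$$A(t)=\frac SN\sum_{t'<t}\sum_i(\text{signal column of }M_i(t')),\qquad B_i(t)=Z\sum_{t'<t}(\text{noise columns of }M_i(t')).$$
Let $\bar A$ be the largest signal gain and $\bar B$ the largest noise gain over all examples. We also track the *clocks* $\tau_i(t)=h\sum_{t'<t}\psi_i(t')$ and their mean $\tau(t)$.

Statements about the trajectory below hold on the event of Lemma A.1, for $t\le e^{\sqrt\Gamma}/\eta$.

**Lemma 5.6 (Signal–Noise Decomposition).**

- *(i) $\bar A,\bar B\le4$, $\ \tau\lesssim1/\mu$, $\ \bar A\le CS\tau$ and $\|B_i\|_\infty\le CZ\tau_i$. One step changes each gain by at most $1/d$.*
- *(ii) $\|a(t)-a(0)-A(t)\|_\infty\lesssim\tau\,(\varepsilon_0+\bar A)$.*
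- *(iii) $\|b_i(t)-b_i(0)-B_i(t)\|_\infty\lesssim\tau\,(\varepsilon+\bar B)+Nd^{-1/2}\min\{\bar B,Z\tau\}$.*
- *(iv) $\|G_t-I\|\lesssim\tau+d^{-1/2}$.*

We set
$$g_t=L^C\big(\tau(t)+d^{-1/2}\big),\qquad\omega_t=2g_t+L^CNd^{-1/2}Z\tau(t),$$
with $C$ fixed so that $g_t$ bounds the errors in (ii) and (iv), and $\omega_t$ bounds the error in (iii). Both are nondecreasing, and $g_t\lesssim\Lambda^{-2}$.

**Phase I: the adversary raises the smallest responses.** The next lemma describes the exact inner maximizer.

**Lemma 5.7 (Structure of the Attack).** *There is $c_0=c_0(q)\in(0,0.01)$ with the following property. Let $n\ge121$ and $\|G-I\|\le g\le c_0$. Let $D$ attain $\Phi_G(x)$, and put $p=x+VD$.*

- *(a) $\|p\|_F\ge0.09$, and $D=-\theta V^\top p^{q-1}$ with $0<\theta\|p^{q-1}\|_F\le2$. Moreover, $|x_k|\le24\sqrt n\,|p_k|+2g$ for every $k$.*
- *(b) If $\|x\|_F\le c_0$, then $\Phi_G(x)<0$, and there is an entry $k^*$ such that*
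$$-2\le p_{k^*}\le-\tfrac34,\qquad x_{k^*}\le\min x+2g,\qquad|p_k|\le2|x_k|+4g\quad(k\ne k^*).$$

When $\|x_i(t)\|_F\le c_0$, we say that example $i$ *hits* the entry $k^*$, and we call $x_{i,k^*}(t)$ the *value* of the hit. By (2), a hit raises that entry at a rate independent of its size. Hits on signal entries force the network to learn even a weak signal, which explains $N_{\rm clean}$. Hits on noise entries remove the negative tail of the training responses.

**Lemma 5.8 (Floor on Training Responses).** *Suppose $N\le N_{\rm rob}/\Lambda$ and $s\ge\Lambda^{-1/8}$. There is $K=K(q)$ such that $\min x_i(T)\ge\Lambda^{1/2}g_T-K\varepsilon$ for all $i$ and all admissible $T$.*

**Phase II: large responses amplify themselves.** This limits how long the clocks can run. Above $N_{\rm rob}$, the signal finishes growing before most noise responses have moved appreciably.

**Lemma 5.9 (Self-Amplification).**

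- *(a) If $g_t\le\varepsilon_0/6$, then $\tau(t+1)\lesssim1/(S\varepsilon_0^{q-2})$.*
- *(b) If $g_t$ and all errors in Lemma 5.6(iii) up to time $t$ are at most $\varepsilon/6$, then $\tau(t+1)\lesssim1/(Z\varepsilon^{q-2})$.*

**Phase III: training stalls at a barely positive margin.**

**Lemma 5.10 (Fitting and Stalling).** *At every admissible $T$, we have $0<\min_i\Phi_{G_T}(x_i(T))\le6\varepsilon/\sqrt\Gamma$.*

A fresh example has Gaussian noise responses of size $\varepsilon$, and some of them lie far below the floor. The last lemma turns such a response into a successful attack.

**Lemma 5.11 (Transfer of the Attack).** *Let $\|G-I\|\le g$, and let $x=(a,b)$ and $x'=(a,b')$ have entries in $[-5,5]$. Let $u\ge0$ and $v>0$ satisfy $u+v\ll1$. Suppose*
$$\min x\ge u-v,\qquad\min b'\le-2v,\qquad\max\{\Phi_G(x),\,g,\,\|b'\|_\infty^q\}\ll u+v .$$
*Then $\Phi_G(x')<0$.*

Appendix B proves these lemmas and Theorem 5.3.

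## 6 Conclusion

On patch data, CGRO arises under an unrestricted $\ell_2$ adversary with a small radius, and it occupies an explicit window of sample sizes. The adversary forces enough signal learning for clean accuracy. Small corrections specific to each training example then make the robust loss vanish before the signal alone is robust.

The result has limits. The thresholds are located up to the factor $\Lambda$, which grows polynomially with the width. The analysis uses exact inner maximization and the initialization bound (A3). When $N\cdot\mathrm{SNR}^2$ is large, we prove robust failure at the training radius but make no claim at smaller radii.

## A Preliminary Lemmas

**Lemma A.1 (Initialization).** *With high probability, the following hold for all indices.*

1. *$\|G_0-I\|\lesssim d^{-1/2}$, and $|\langle\xi_{ij},\xi_{i'j'}\rangle-NZ\,\mathbb I\{(i,j)=(i',j')\}|\le NZd^{-1/2}\log d$.*
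2. *$\|a(0)\|_\infty\le\varepsilon_0\log d$, $\ \|a(0)\|_2^2\le2m\varepsilon_0^2$, and some entry of $a(0)$ is at least $\varepsilon_0$.*
3. *$\|b_i(0)\|_\infty\le\varepsilon\log d$ and $\|b_i(0)\|_F^2\le2n\varepsilon^2$. Some entry of $b_i(0)$ is at least $\varepsilon$, and at least $n/20$ entries are at most $-\varepsilon$.*

*Proof.* Item 1 follows from Bernstein's inequality applied to each inner product. The entries of $a(0)$ are independent $\mathcal N(0,\varepsilon_0^2)$. Given data satisfying item 1, each column of $b_i(0)$ has $m$ independent centered Gaussian entries of variance $(1+o(1))\varepsilon^2$. Each of them is below $-\varepsilon$ with probability at least $0.15$, and likewise above $\varepsilon$. Gaussian, chi-square and binomial tail bounds give items 2 and 3, using $m(P-1)\ge n/2$. There are $\operatorname{poly}(d)$ events, and each fails with probability $O(e^{-c\log^2d})$. ∎

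**Step-size conventions.** Let $\mathcal K=\{V:\|V\|\le2\}$. By (A4) and Lemma A.1, there is $Q=d^{O(1)}$, with exponent depending only on $q$ and $\kappa$, that bounds:

- the numbers $d,S,Z,\beta,h/\eta$ and $\eta/h$;
- the gradient and Hessian norms on $\mathcal K$ of $V\mapsto F(V(\Xi_i+D))$ and $V\mapsto\ell(\beta F(V(\Xi_i+D)))$, for all $i$ and $\|D\|_F\le1$.

We choose $\kappa'$ so that $d^{\kappa'}\ge Q^7$. Write $\Delta\tau_t=\tau(t+1)-\tau(t)$. Whenever $V_t\in\mathcal K$,
$$\|V_{t+1}-V_t\|_F\le Q\,\Delta\tau_t\le\eta Q^2.\tag{3}$$
Also $\beta\ge\Gamma\ge\log^4d$, so $e^{-\sqrt\Gamma}$ is eventually smaller than any fixed power of $1/d$.

**Lemma A.2.** *If $\varepsilon/Z>\varepsilon_0$, then $s\varepsilon(\varepsilon/Z)^{q-2}\le1/\Lambda$.*

*Proof.* By (1), the hypothesis says $SZ<N$. Hence $s\varepsilon(\varepsilon/Z)^{q-2}\le s\varepsilon^2/Z=sN/d\le N^2/d$. ∎

## B Proof for Section 5

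### B.1 Proof of Lemma 5.7

The set of feasible displacements $VD$ contains the Frobenius ball of radius $\sqrt{1-g}$ and lies in the ball of radius $\sqrt{1+g}$.

**(a)** If $\|x\|_F>1.1$, then $\|p\|_F\ge0.09$. Otherwise some entry has $|x_k|\le0.1$. Subtract $0.8$ from that entry and halve all the others. This is feasible, since its squared cost is at most $0.64+0.55^2<1-g$. It gives $F\le0.55^q-0.7^q\le-0.15^q$. As $|F(p)|\le\|p\|_F^q$, we again get $\|p\|_F\ge0.09$.

The gradient $qV^\top p^{q-1}$ with respect to $D$ is therefore nonzero. First-order optimality on the unit ball gives $D=-\theta V^\top p^{q-1}$ with $\theta=1/\|V^\top p^{q-1}\|_F\le2/\|p^{q-1}\|_F$. Thus $x=p+\theta Gp^{q-1}$, and
$$|x_k-p_k-\theta p_k^{q-1}|\le2g,\qquad\theta p_k^{q-1}\le2\big(|p_k|/\|p\|_\infty\big)^{q-1}.\tag{4}$$
The last claim of (a) follows from (4) and $\|p\|_\infty\ge0.09/\sqrt n$.

**(b)** Subtracting $1-c_0$ from one entry shows that $-F(p)\ge(1-2c_0)^q-c_0^q>0$. Let $p_{k^*}=\min p$. Then $-F(p)\le|p_{k^*}|^{q-2}\|p\|_F^2$ and $\|p\|_F\le1+2c_0$. Hence $p_{k^*}=-1+O(c_0)$, and all other entries are $O(\sqrt{c_0})$.

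For small $c_0$, this gives $p_{k^*}\in[-2,-3/4]$ and $|p_k|\le1/8$ for $k\ne k^*$. For such $k$, (4) gives $\theta p_k^{q-1}\le|p_k|/2$, and then $|p_k|\le2|x_k|+4g$.

Suppose that $x_{k^*}>x_k+2g$ for some $k$. Exchange the entries $k$ and $k^*$ of $p$ to obtain $p'$. Then $F(p')=F(p)$, while
$$\|p'-x\|_F^2=\|p-x\|_F^2-2(p_k-p_{k^*})(x_{k^*}-x_k)<1-g .$$
So an entry of $p'$ can be lowered slightly without losing feasibility. This strictly decreases $F$, contradicting optimality. ∎

### B.2 Proof of Lemma 5.6

Write $Y_i=(A,B_i)$. We prove the lemma by induction on $t$, together with
$$\|Y_i\|_\infty\le4,\qquad\|x_i-Y_i\|_F\le0.1,\qquad\|G-I\|\le c_0.\tag{5}$$
Lemma A.1 covers $t=0$. Assume (5) at all times before $t$.

*Gains and clocks.* At those times $\|x_i\|_\infty,\|p_i\|_\infty\le6$, so $\|M_i\|_\infty\le Ch\psi_i$. This gives $\bar A\le CS\tau$, $\|B_i\|_\infty\le CZ\tau_i$, and the bound $C\eta Q^2\le1/d$ on one step.

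Suppose an entry of $Y_i$ is at least $3$. Since $Y_i\ge0$ and $\|p_i-Y_i\|_F\le1.11$, we have $F(p_i)\ge1.89^q-1.11^q\ge1$, so $\psi_i\le e^{-\beta}$. If it is a signal entry, this holds for every $i$. A gain that has reached $3$ therefore grows by at most $CQ^2e^{\sqrt\Gamma-\beta}=o(1)$ afterwards. So all gains are at most $4$ at time $t$.

By Lemma 5.7(a), the entries of $M_i$ have sum $\gtrsim h\psi_i$. Summing over time and examples gives $\tau\lesssim\bar A/S+\bar B/Z\lesssim1/\mu$. This proves (i).

*Responses.* Multiply (2) on the right by $\xi\in\{\xi_0,\xi_{ij}\}$. Lemma 5.7(a) gives $\|D_{i'}^\top\xi\|_2\le2\|V\xi\|_2$ for every $i'$. So the attack terms contribute in total
$$\lesssim\tau(t)\max_{t'<t}\|V_{t'}\xi\|_\infty.\tag{6}$$
For $\xi=\xi_0$, the remaining terms sum to exactly $A(t)$, because the noise is orthogonal to $\xi_0$. For $\xi=\xi_{ij}$, they sum to column $j$ of $B_i(t)$ plus an error. By Lemma A.1, the error in row $r$ is at most
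$$\frac{\log d}{\sqrt d}\sum_{i',j'}B_{i',rj'}(t)\lesssim Nd^{-1/2}\min\{\bar B,Z\tau\}.$$
The same estimates hold at earlier times. Since $\tau\ll1$ and $Nd^{-1/2}\ll1$, we can absorb (6) to get $\max_{t'\le t}\|a(t')\|_\infty\lesssim\varepsilon_0+\bar A$ and $\max_{t'\le t}\|b_i(t')\|_\infty\lesssim\varepsilon+\bar B$. Substituting these into (6) proves (ii) and (iii). It follows that $\|x_i-Y_i\|_F\ll1$.

*Gram matrix.* For $t'<t$, let $U=V_{t'+1}-V_{t'}$. By (2),
$$V_{t'}U^\top=\frac hN\sum_i\big[\lambda\psi_i\,p_i(p_i^{q-1})^\top+(1-\lambda)\psi_i^0\,x_i(x_i^{q-1})^\top\big],$$
which has norm $\lesssim\Delta\tau_{t'}$. By (3), $\|UU^\top\|\le\Delta\tau_{t'}$. Summing the increments of $G$ proves (iv) and restores (5). ∎

**Lemma B.1 (Law of a Fresh Example).** *Given $V_t$, a fresh example has response matrix $(a(t),b')$. The law of $b'$ is within total variation $o(1)$ of the law of $\varepsilon\zeta$, where $\zeta$ has independent standard Gaussian entries.*

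*Proof.* The columns of $b'$ are independent $\mathcal N(0,\varepsilon^2\Sigma)$ with $\Sigma=G-aa^\top/S$. By Lemma 5.6, $\|\Sigma-I\|\ll1$. The relative entropy between the two laws is at most $P\|\Sigma-I\|_F^2\ll1$. Apply Pinsker's inequality. ∎

### B.3 Proof of Lemma 5.10

View $\widehat{\mathcal L}$ as a function of $V$, and define its Moreau envelope
$$\mathcal E(V)=\min_{U\in\mathcal K}\Big\{\widehat{\mathcal L}(U)+\tfrac12dQ^2\|U-V\|_F^2\Big\}.$$
Since $\widehat{\mathcal L}$ is $Q$-Lipschitz on $\mathcal K$, we have $\widehat{\mathcal L}-1/(2d)\le\mathcal E\le\widehat{\mathcal L}$ there.

Let $U$ attain $\mathcal E(V_t)$, and let $\nabla_t$ be the gradient used at step $t$. The loss with the attacks frozen is $Q$-smooth, lies below $\widehat{\mathcal L}$, and equals it at $V_t$. Hence
$$\langle\nabla_t,U-V_t\rangle\le\widehat{\mathcal L}(U)-\widehat{\mathcal L}(V_t)+\tfrac Q2\|U-V_t\|_F^2\le0 .$$
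Using $U$ as a candidate for $\mathcal E(V_{t+1})$ now gives
$$\mathcal E(V_{t+1})\le\mathcal E(V_t)+\tfrac12dQ^2\|V_{t+1}-V_t\|_F^2 .$$
By (3) and $\tau\le1$, the squared steps sum to at most $\eta Q^3$. Therefore $\widehat{\mathcal L}(V_T)\le\widehat{\mathcal L}(V_t)+1/d$ for every $t\le T$.

Since $hT\ge d$ and $\tau(T)\le1$, some $t<T$ has $\frac1N\sum_i\psi_i\le1/d$. At that time every $\psi_i\le1/2$, so the loss of example $i$ is at most $-\log(1-\psi_i)\le2\psi_i$. Hence $\widehat{\mathcal L}(V_T)\le3/d<\lambda(\log2)/N$. This forces every robust margin to be positive.

For the upper bound, let $t\le T$ be the last time with $\min_i\Phi_G(x_i)\le2\sqrt\Gamma/\beta$. It exists because the robust margins start negative, by Lemma 5.7(b). At all later times, every $\psi_i\le e^{-2\sqrt\Gamma}$. So (3) gives $\|V_T-V_t\|_F\le Q^2(\eta+e^{-\sqrt\Gamma})$. Each $\Phi_G(x_i)$ is $Q$-Lipschitz in $V$, so it changes by at most $1/\beta$ between $t$ and $T$. The minimum at time $T$ is thus at most $3\sqrt\Gamma/\beta=6\varepsilon/\sqrt\Gamma$. ∎

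### B.4 Proof of Lemma 5.9

For (a), choose $r$ with $a_r(0)\ge\varepsilon_0$ and put $z=\varepsilon_0+A_r$. Up to time $t$ we have $a_r\ge z-g_t$. By Lemma 5.7(a), the corresponding entry of every $p_i$ has magnitude $\gtrsim z$. Hence each increment of $z$ satisfies $\Delta z\gtrsim Sz^{q-1}\Delta\tau$. Since $\Delta z\le1/d\le z$,
$$\tau(t+1)\lesssim\frac1S\sum\frac{\Delta z}{z^{q-1}}\le\frac{2^{q-1}}S\int_{\varepsilon_0}^\infty\frac{dz}{z^{q-1}}\lesssim\frac1{S\varepsilon_0^{q-2}}.$$
For (b), fix $i$ and choose an entry of $b_i(0)$ that is at least $\varepsilon$. Repeat the argument with $(Z,\varepsilon,\tau_i)$ in place of $(S,\varepsilon_0,\tau)$, and average over $i$. ∎

### B.5 Proof of Lemma 5.8

Let $t_e$ be the first time at which $\max\{\bar A,\bar B\}\ge c_0/(2\sqrt n)$. For $t<t_e$, every $\|x_i(t)\|_F\le c_0$. So every example makes a hit and has negative robust margin. By Lemma 5.10, $t_e\le T$ for every admissible $T$.

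At any hit, $\psi_i\ge1/2$. By Lemma 5.7(b), $M_i$ then splits into two nonnegative parts:

- a *hit term* at the entry $k^*$, of size between $c\lambda h$ and $C\lambda h$;
- a *remainder*, whose entry $k$ is at most $h(2|x_{i,k}|+4g_t)^{q-1}$.

Define the initial deficits below a level $z$ by
$$\mathrm{Def}_{\rm s}(z)=\frac1S\sum_r(z-a_r(0))_+,\qquad\mathrm{Def}_{\rm n}(z)=\frac1Z\max_i\sum_k(z-b_{i,k}(0))_+,$$
and let $\mathrm{Def}=\mathrm{Def}_{\rm s}+\mathrm{Def}_{\rm n}$. The next two lemmas use only Assumption 5.2.

**Lemma B.2 (Counting Hits).** *Consider hits of value at most $z$ at times up to $t$. All examples together make at most $CN\,\mathrm{Def}_{\rm s}(z+2g_t)/(\lambda h)$ such hits on signal entries. Each example makes at most $C\,\mathrm{Def}_{\rm n}(z+2\omega_t)/(\lambda h)$ such hits on noise entries.*

*Proof.* Just after such a hit on signal entry $r$, its gain is at most $z-a_r(0)+g_t+1/d\le z+2g_t-a_r(0)$. Each hit adds at least $c\lambda hS/N$ to this gain. Sum over $r$. The noise case is the same, with error $\omega_t$ and increment $c\lambda hZ$. ∎

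**Lemma B.3 (Low Hits Keep Gains Small).** *Let $t\le t_e$ and $v\ge g_t$.*

- *(a) Suppose $v\ge L\varepsilon_0$, $\ Shtv^{q-2}\ll1$, and all signal hits before $t$ have value at most $v$. Then $\bar A(t)\le5v$.*
- *(b) Suppose $v\ge L\varepsilon$, $\ Zhtv^{q-2}\ll1$, and all noise hits before $t$ have value at most $v$. Then $\bar B(t)\le5v$, and the remainders add at most $CZhtv^{q-1}$ to each noise gain.*

*Proof.* We prove (a) by induction on time. While $\bar A\le5v$, the initial entries and the error in Lemma 5.6(ii) are each at most $v$, so $\|a\|_\infty\le7v$. The remainders then add at most $Sht(18v)^{q-1}\le v$ to a gain in total. Just before the most recent hit on an entry, if there is one, its gain is at most $3v$. That step adds at most $1/d\le v$. So the gain stays at most $5v$. Part (b) is identical, using Lemma 5.6(iii). ∎

Now assume the hypotheses of Lemma 5.8. Note that $Z/\mu\le\Lambda^{1/8}$.

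**Step 1: Phase I is long.** We show that, for a small constant $c_1$,
$$\lambda ht_e\ge c_1n\varepsilon/Z.\tag{7}$$
We claim that if $\lambda ht\le c_1n\varepsilon/Z$, then $t<t_e$ and all hits at time $t$ have nonpositive value. Assume this at all earlier times, so that $t\le t_e$. We have $ht\lesssim\varepsilon/Z$ and $g_t\lesssim\varepsilon/Z+d^{-1/2}\ll\varepsilon$.

Lemma B.3(b) applies with $v=L\varepsilon$, because $Zhtv^{q-2}\lesssim\varepsilon^{q-1}$. Lemma B.3(a) applies with $v=L\varepsilon_0+g_t$, because
$$Shtv^{q-2}\lesssim s\varepsilon\max\{\varepsilon_0,\varepsilon/Z\}^{q-2}\le1/\Lambda$$
by (1) and Lemma A.2. Thus $\bar A(t),\bar B(t)\ll1$, and so $t<t_e$.

On each noise entry, the remainders and the error in Lemma 5.6(iii) are $\ll\varepsilon$. The hit terms of example $i$ add at most $C\lambda hZt\le Cc_1n\varepsilon$ to its noise gains in total. At least $n/20$ of its noise entries started at or below $-\varepsilon$. For small $c_1$, one of them is therefore still at most $-\varepsilon/4$. The hit at time $t$ has value at most $-\varepsilon/4+2g_t\le0$. This proves the claim, and (7) follows.

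**Step 2: the rest of training is not much longer.** We show that
$$\tau(T)\lesssim\Lambda^{1/8}ht_e.\tag{8}$$
If $\bar B(t_e)\ge c_0/(2\sqrt n)$, then $ht_e\gtrsim1/Z$, and (8) follows from $\tau(T)\lesssim1/\mu$.

Otherwise some $A_r(t_e)\ge c_0/(2\sqrt n)$, so $ht_e\gtrsim1/S$. From then on $a_r\gtrsim1$, and Lemma 5.7(a) gives $\Delta A_r\gtrsim S\Delta\tau$. Since $A_r\le4$, we get $\tau(T)-\tau(t_e)\lesssim1/S\lesssim ht_e$. This proves (8).

Put $u=\Lambda^{1/2}g_T$ and $\omega=\omega_T$. By (7), $d^{-1/2}\le\varepsilon/\Lambda\lesssim\Lambda^{-7/8}\mu ht_e$. Together with (8), this gives $g_T\lesssim\Lambda^{-7/8}\mu ht_e$. By (A1) and (8), $Nd^{-1/2}Z\tau(T)\lesssim\Lambda^{-1/4}\mu ht_e$. Hence
$$u+\omega\ll\mu ht_e.\tag{9}$$

**Step 3: every example reaches the floor.** Fix $i$ and put $z=u-K\varepsilon+2\omega$. The times $t<t_e$ with $\min x_i(t)<z$ are of two kinds.

- If $\min a(t)<z+2\omega$, then all $N$ examples make a hit of value at most $z+3\omega$.
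- Otherwise, the hit of example $i$ has value below $z+\omega$, so it is on a noise entry.

By Lemma B.2, there are at most $C\,\mathrm{Def}(z+5\omega)/(\lambda h)$ times of each kind.

For every real $\rho$ we have $(-K\varepsilon-\rho)_+\le\rho^2/(4K\varepsilon)$. Also $\varepsilon_0^2/S\le\varepsilon^2/Z$ by (1). Lemma A.1 therefore gives $\mathrm{Def}(-K\varepsilon)\le n\varepsilon/(KZ)$, and so
$$\mathrm{Def}(z+5\omega)\le\frac{n\varepsilon}{KZ}+\frac{2n(u+7\omega)}\mu .$$
By (7) and (9), for a large constant $K$ the two kinds together account for fewer than $t_e$ times. So $\min x_i(t)\ge z$ at some $t<t_e$. Gains are nondecreasing and the decomposition errors are at most $\omega$. Hence $\min x_i(T)\ge z-2\omega=u-K\varepsilon$. ∎

### B.6 Proof of Lemma 5.11

Since $\|G^{1/2}-I\|\le g$, we have $|\Phi_G-\Phi_I|\lesssim g$ at both $x$ and $x'$. Let $p=x+e$ attain $\Phi_I(x)$, with $\|e\|_F\le1$. Then $F(p)\ll u+v$.

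Let $J$ be the set of negative entries of $p$, and let $\rho=\|p_J\|_q$. We have $2\rho^q=\|p\|_q^q-F(p)$, so Lemma 5.7(a) gives $\rho\gtrsim1$. Let $k^*$ be the most negative entry, so that $\rho/n\le|p_{k^*}|\le\rho$.

For $k\in J$,
$$e_k^2-x_k^2=p_k^2+2x_k|p_k|\ge p_k^2+2(u-v)|p_k|\ge\tfrac23p_k^2-3v^2 .$$
Concavity of $z\mapsto z^{2/q}$ gives $\rho^2\le p_{k^*}^2+\frac23\sum_{k\in J\setminus\{k^*\}}p_k^2$. Use the first inequality of the display for $k^*$ and the second for the other entries. With $\nu=v/2+u/(2n)$, we obtain
$$\sum_{k\in J}(e_k^2-x_k^2)\ge\rho^2+\frac{2u\rho}n-2v\rho-3nv^2\ge(\rho+\nu-2v)^2.\tag{10}$$
In the last step the difference of the two sides is $\rho(u/n+v)-3nv^2-(\nu-2v)^2$. This is nonnegative because $\rho\gtrsim1$ and $u+v\ll1$.

Define an attack $e'$ on $x'$ as follows:

- on signal entries outside $J$, put $e'_k=e_k$;
- on signal entries in $J$, put $e'_k=-x_k$;
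- on one noise entry with $x'_k\le-2v$, put $e'_k=-(\rho+\nu-2v)$;
- elsewhere, put $e'_k=0$.

By (10), $\|e'\|_F\le\|e\|_F\le1$. Since $\sum_{k\notin J}p_k^q=F(p)+\rho^q$ is a sum of nonnegative terms,
$$F(x'+e')\le F(p)+\rho^q+n\|b'\|_\infty^q-(\rho+\nu)^q\le F(p)+n\|b'\|_\infty^q-q\rho^{q-1}\nu .$$
Here $q\rho^{q-1}\nu\gtrsim u+v$. It dominates the other two terms and the cost of returning from $\Phi_I$ to $\Phi_G$. Hence $\Phi_G(x')<0$. ∎

### B.7 Proof of Theorem 5.3

**Part 1.** This is the lower bound in Lemma 5.10.

**Part 2(a).** Let $v=L^2(\varepsilon+\varepsilon_0)$, so $v\ll1$. We claim that $\bar A(t_e)>v$.

Suppose not, and write $\omega=\omega_{t_e}$. Then $\|a(t)\|_\infty\le2v$ for $t\le t_e$. So each of the $Nt_e$ hits before $t_e$ has value at most $2v+2g_{t_e}$. At most $CNmv/(\lambda hS)$ of them are signal hits, since $\bar A\le v$. By Lemma B.2, the number of noise hits is $\lesssim N(v+\omega)/(hZ)$. Therefore
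$$ht_e\lesssim\frac v\mu+\frac\omega Z\lesssim\frac v\mu+\Big(\frac1Z+\frac N{\sqrt d}\Big)ht_e .$$
Absorbing the last term gives $ht_e\lesssim v/\mu$. Hence $g_{t_e}\ll v$, and
$$Zht_ev^{q-2}\lesssim v^{q-1}\max\{1,1/s\}\ll1 .$$
For $s<1$, the last step uses $\varepsilon_0\le\varepsilon$ and $s\ge\Lambda\varepsilon^{q-1}$. Lemma B.3(b), applied with $3v$, gives $\bar B(t_e)\le15v$. So both gains are $\ll1$ at $t_e$, which contradicts the definition of $t_e$.

Thus $\bar A:=\bar A(T)>v$, and Lemma 5.6(ii) gives $\|a(T)-A(T)\|_\infty\le\bar A/L$. By Lemma B.1, a fresh example has $\|b'\|_\infty\le\varepsilon\log d\le\bar A/L$ with probability $1-o(1)$. In that case
$$F(a,b')\ge(\bar A/2)^q-n(\bar A/L)^q>0 .$$

**Part 2(b).** Here $s\le\varepsilon^{q-1}/\Lambda$. Then $\varepsilon^2\ge s\ge1/Z$, so $\varepsilon^4\ge\varepsilon^2/Z=N/d$. By (A1),
$$Nd^{-1/2}\le(N^3/d)^{1/4}\varepsilon\ll\varepsilon .$$
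Consequently Lemma 5.9(b) applies whenever $\tau(t)\le\varepsilon/\sqrt\Lambda$. It gives $\tau(t+1)\lesssim1/(Z\varepsilon^{q-2})\le\varepsilon/(\Lambda S)$. By induction this bound holds at all times. Hence $\|a(T)\|_\infty\lesssim\varepsilon_0+S\tau(T)\ll\varepsilon$, where we used $\varepsilon_0=\varepsilon\sqrt{s/N}$.

By Lemma B.1, the clean error equals $\mathbb P[\sum_k\zeta_k^q\le z]\pm o(1)$, where $z=-\sum_r(a_r/\varepsilon)^q=o(1)$. The sum $\sum_k\zeta_k^q$ is symmetric. Conditioning on all but one $\zeta_k$ shows that it lies in $[-|z|,|z|]$ with probability at most $|z|^{1/q}$. So the error is $1/2\pm o(1)$.

**Part 4.** Let $v=s^{1/q}\le\Lambda^{-1/(8q)}$. Note that $d^{-1/2}\le\varepsilon_0\le v/\Lambda$. We show by induction that $\tau\lesssim v/S$.

Suppose $\tau(t)\le\Lambda^{1/(16q)}v/S$. Then $g_t\ll v$, and $\|a\|_\infty\ll1$ up to time $t$. Consider an example $i$ at a time $t'\le t$. If $\|b_i\|_\infty\ge v$, then by Lemma 5.7(a) some noise entry of $p_i$ has magnitude $\gtrsim v$. Otherwise $\|x_i\|_F\le c_0$, and the example makes a hit of value at most $2v$. So each pair $(i,t')$ is of at least one of two types.

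- *Some noise entry of $p_i$ has magnitude $\gtrsim v$.* A noise gain of example $i$ then grows by $\gtrsim Zv^{q-1}h\psi_i$. Gains are at most $4$, so these pairs contribute $\lesssim1/(Zv^{q-1})=v/S$ to $\tau(t+1)$.
- *The example makes a signal hit of value at most $2v$.* By Lemma B.2, there are $\lesssim Nv/(hS)$ such pairs. They contribute $\lesssim v/S$.

Thus $\tau(t+1)\lesssim v/S$, which closes the induction.

It follows that $\|a(T)\|_\infty\lesssim v$. With probability $1-o(1)$, a fresh response matrix then has norm $\lesssim v+\varepsilon$. Since $\|G-I\|\le c_0$, an attack with $\|D\|_F\lesssim v+\varepsilon$ makes all its entries negative. Multiplying by $\delta$ gives the stated radius.

**Part 3(a).** If $s\le\Lambda^{-1/8}$, apply Part 4. Otherwise put $u=\Lambda^{1/2}g_T\ll1$ and $v=K\varepsilon$. By Lemmas 5.8 and 5.10, some training example has $\min x_i(T)\ge u-v$ and $\Phi_{G_T}(x_i(T))\ll\varepsilon$.

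Since $m\to\infty$ and $K$ is constant, Lemma B.1 shows that a fresh example has $\min b'\le-2K\varepsilon$ and $\|b'\|_\infty\le\varepsilon\log d$ with probability $1-o(1)$. For every such example, Lemma 5.11 with $g=g_T$ gives a negative robust margin.

**Part 3(b).** Here $s\varepsilon\varepsilon_0^{q-2}\ge\Lambda$, so Lemma A.2 forces $\varepsilon/Z\le\varepsilon_0$. Thus
$$\frac1{S\varepsilon_0^{q-2}}\le\frac\varepsilon{\Lambda Z}\le\frac{\varepsilon_0}\Lambda .$$
Lemma 5.9(a) applies whenever $\tau(t)\le\varepsilon_0/\sqrt\Lambda$. By induction, $\tau(T)\lesssim\varepsilon/(\Lambda Z)$. Lemma 5.6 then gives
$$\frac1N\sum_i\|b_i(T)-b_i(0)\|_\infty\lesssim Z\tau(T)\lesssim\varepsilon/\Lambda .$$
Put $\gamma=\varepsilon/\sqrt\Lambda\ge d^{-1/2}$. By Markov's inequality, a $1-o(1)$ fraction of the examples satisfy $\|b_i(T)-b_i(0)\|_\infty\le\gamma$. Call them *stable*.

Define $\varphi(a,b,H)=\min_{\|E\|_F\le1}F((a,b)+HE)$ and $\vartheta=(\gamma/2)^q$. We write $b+\gamma$ for entrywise addition. The function $\varphi$ is nondecreasing in each entry of $b$. Since $(z+\gamma)^q-z^q\ge2\vartheta$ for all real $z$,
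$$\varphi(a,b+\gamma,H)\ge\varphi(a,b,H)+2\vartheta.\tag{11}$$

On the set where $\|a\|_\infty\le5$, $\|H\|\le2$ and $\|b\|_\infty\le2$, the function $\varphi$ is $L^C$-Lipschitz in $(a,H)$. So there is a deterministic net of $\exp(Cm^2\log d)$ pairs $(a',H')$ that approximates $\varphi$ within $\vartheta$, uniformly in such $b$.

Given $V_0$, the matrices $b_i(0)$ are independent with a common law $\pi$. Apply Hoeffding's inequality and a union bound, using $N\ge\Lambda$. With high probability, for every net point, the event
$$\varphi(a',b+\gamma,H')>-\vartheta\tag{12}$$
has $\pi$-probability within $o(1)$ of its frequency among the $b_i(0)$. This statement does not involve $T$.

Now let $(a,H)=(a(T),G_T^{1/2})$, and let $(a',H')$ be its net point. By Part 1, each stable example satisfies
$$\varphi(a,b_i(0)+\gamma,H)\ge\varphi(a,b_i(T),H)>0,$$
so $b_i(0)$ satisfies (12). Therefore $b\sim\pi$ satisfies both (12) and $\|b\|_\infty\le1$ with probability $1-o(1)$. For such $b$ we have $\varphi(a,b+\gamma,H)>-2\vartheta$, and (11) gives $\varphi(a,b+2\gamma,H)>0$.

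Finally, shifting $\varepsilon\zeta$ by $2\gamma$ changes its law by at most $\sqrt n\,\gamma/\varepsilon=o(1)$ in total variation. By Lemma B.1 at times $0$ and $T$, the law of $b+2\gamma$ is within $o(1)$ of the law of the fresh noise response $b'$ at time $T$. Hence $\Phi_{G_T}(a,b')>0$ with probability $1-o(1)$. ∎
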